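\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\X}{\mathbf X}
\newcommand{\K}{\mathcal K}

\title{Backward Uniqueness and the Doubly Exponential Tracking Rate for Counter-Current Membrane Distillation without Axial Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how fast a counter-current Direct Contact Membrane Distillation (DCMD) module can be steered through its inlet temperature profiles. The model is linear, with constant coefficients: heat is transported along two channels, diffuses only across them, and is exchanged at the membrane. First, we prove that the state at one instant determines the initial state and the whole past of both inlet temperatures. Hence no nonzero state can be driven to zero, in any time. Quantitatively, a trajectory that starts at $w_0\ne0$ and is bounded by $M\ge2$ satisfies $\|w(T)\|\ge M^{-C_0e^{C_*T}}$, where only $C_0$ depends on $w_0$. Then, a sampled state feedback on the feed inlet is shown to achieve an upper bound of the same form, with other constants. The same doubly exponential law governs the tracking of the temperature difference across the membrane, for reference trajectories with the same permeate inlet. In addition, the system is approximately controllable from the feed inlet exactly when $T$ is at least the residence time of the feed. Finally, if an axial diffusion of size $\varepsilon$ is added, the size of any trajectory joining a fixed nonzero state to zero in a fixed time blows up as $\varepsilon\to0$.
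\end{abstract}

\section{Introduction}

Membrane distillation produces fresh water from a temperature difference. In the direct contact configuration (DCMD), a warm feed and a cold permeate flow along the two faces of a porous membrane, usually in opposite directions. The production depends on the temperature difference across the membrane, whereas the operator acts at the inlets. A dynamic advection-diffusion model was proposed and compared with experiments in \cite{El}. Ghattassi, Laleg and Vivalda \cite{GLV} analyzed a parabolic system of this type and studied the tracking of the outlet temperatures by a control placed at the feed outlet. They left open the tracking of the membrane temperature difference, for which the control and the output lie on different parts of the boundary. They also record, in \cite[Remark 2.1]{GLV}, the model for a long and thin module, in which axial diffusion is neglected. This is the model considered here.

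Known results suggest that this model can be steered in finite time. If finitely many transverse modes are retained, it becomes a one-dimensional hyperbolic system. Such systems can be brought to rest from one end \cite{Ru}, even by backstepping feedback \cite{CVKB,HDVK}. In the co-current configuration, the flow flushes out any initial state. Much less is known when counter-current transport and transverse diffusion act together. The closest work we know is that of Krstic \cite{Kr}, who exponentially stabilizes a transport equation coupled with one transversally diffusive stream, under a separation of time scales. Non-collocated tracking for the heat equation is studied in \cite{BZ}.

The aim of this paper is to show that finite-time steering is impossible, and to find what replaces it. We prove that the final state determines the initial state \emph{and both inlet histories} (Theorems \ref{thm:lower} and \ref{thm:cone}). In particular, no control transfers the module between two different steady states in finite time. The fastest possible convergence is doubly exponential, and a feedback on the feed inlet attains this order (Theorem \ref{thm:upper}). The same holds for the membrane temperature difference, when the reference is a trajectory with the same permeate inlet (Theorem \ref{thm:membrane}). The constants in the upper and lower exponents are different.

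There are two further consequences. By duality, an arbitrarily short pulse at the feed inlet approximately prescribes the final state and both outlet temperatures at once, after the natural delays (Theorem \ref{thm:outlet}). Moreover, the parabolic system of \cite{GLV} is not uniformly null controllable in the thin-module limit, however large the time (Proposition \ref{prop:visc}). For a single advection-diffusion equation on an interval, uniform null controllability does hold in large time \cite{CG,KL}.

Obstructions to null controllability are known for heat equations with memory \cite{IP} and, in small time, for parabolic-transport systems \cite{BKL}. For backward uniqueness of ultraparabolic operators, see \cite{CXX}. The results nearest in spirit to ours are those of \cite{MZ,ESS} on the heat equation with free boundary data, which rely on the domain being unbounded. Here the domain is bounded and the property is local. It comes from the interaction of infinitely many feed and permeate modes, which we capture by a Hopf lemma on the complex dispersion curve. The feedback uses a spectral gap argument familiar from inertial manifolds \cite{FST}, and increasing gains as in \cite{LR,CN}.

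Section \ref{sec:model} presents the model, and Section \ref{sec:wp} its well-posedness. Backward uniqueness is proved in Section \ref{sec:bu}. Section \ref{sec:track} treats the tracking problems, and Section \ref{sec:concl} lists open questions. The lemmas on the dispersion curve are proved in Appendix \ref{app}.

\section{Mathematical modeling of the counter-current module}\label{sec:model}

Let $f(t,x,y)$ and $p(t,x,y)$ be the feed and permeate temperatures. As in \cite{GLV}, both channels are mapped onto $(0,1)\times(0,L)$, with the membrane at $x=1$. The equations are
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\partial_tf+\beta_f\partial_yf=\alpha_f\partial_{xx}f,\qquad \partial_tp-\beta_p\partial_yp=\alpha_p\partial_{xx}p,\\
&\partial_xf=\partial_xp=0\quad\text{at }x=0,\\
&\partial_xf=-\gamma_f\theta,\quad\partial_xp=\gamma_p\theta\quad\text{at }x=1,
\end{aligned}\right.
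\end{equation}
where $\theta(t,y)=f(t,1,y)-p(t,1,y)$ is the temperature difference across the membrane. The length $L$ and the six coefficients are arbitrary positive constants. With $w=(f,p)$, the data are
\begin{equation}\label{data}
f(t,x,0)=u_f(t,x),\qquad p(t,x,L)=u_p(t,x),\qquad w|_{t=0}=w_0 .
\end{equation}
We write $T^*=L/\beta_f+L/\beta_p$.

Functions may be complex valued. On $H=L^2(0,1)^2$ we use the bilinear form
\[
(w,\tilde w)=\frac1{\alpha_f\gamma_f}\int_0^1f\tilde f\,dx+\frac1{\alpha_p\gamma_p}\int_0^1p\tilde p\,dx
\]
and the norm $|w|_H=(w,\bar w)^{1/2}$. The state space is $\X=L^2(0,L;H)$, with norm $\|\cdot\|$. Let $V=H^1(0,1)^2$ and $B=\operatorname{diag}(\beta_f,-\beta_p)$, and define the symmetric nonnegative operator $A:V\to V'$ by
\[
(Aw,\tilde w)=\frac1{\gamma_f}\int_0^1f'\tilde f'\,dx+\frac1{\gamma_p}\int_0^1p'\tilde p'\,dx+\theta\tilde\theta .
\]
System \eqref{sys} is the case $F=0$ of
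\begin{equation}\label{abs}
\partial_tw+B\partial_yw+Aw=F .
\end{equation}
A \emph{solution} in an open set $\mathcal O$ of the $(t,y)$-plane is a function $w\in L^2_{\rm loc}(\mathcal O;V)$ that satisfies \eqref{abs} in the sense of distributions. Unless a source is mentioned, $F=0$.

For $j\in\{f,p\}$ and $m\ge0$, let $k^j_m\in(m\pi,m\pi+\pi/2)$ be the root of $k\tan k=\gamma_j$, and put $\lambda^j_m=(k^j_m)^2$. The Robin eigenfunctions $\cos(k^j_mx)$ form an orthogonal basis of $L^2(0,1)$, with squared norms in $[1/2,1]$. Their normalizations $e^j_m$ satisfy $|e^j_m(1)|^2\le2$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{remark}\rm
The parabolic model of \cite{GLV} has $\Delta$ in place of $\partial_{xx}$. For a module of length $L/\sqrt\varepsilon$ with velocities $\beta_j/\sqrt\varepsilon$, it becomes, after rescaling $y$,
\begin{equation}\label{visc}
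\partial_tw+B\partial_yw+Aw=\varepsilon\operatorname{diag}(\alpha_f,\alpha_p)\,\partial_{yy}w .
\end{equation}
\end{remark}

\section{Existence and uniqueness of the solution of system \eqref{sys}}\label{sec:wp}

\begin{proposition}\label{prop:wp}
Let $w_0\in\X$, $u_f,u_p\in L^2((0,T)\times(0,1))$ and $F\in L^2(0,T;\X)$. Then \eqref{abs}, \eqref{data} has a unique solution in $L^2((0,T)\times(0,L);V)$. It belongs to $C([0,T];\X)\cap C([0,L];L^2(0,T;H))$, and
\begin{equation}\label{energy}
\max_{[0,T]}\|w(t)\|+\|w\|_{L^2(V)}\le C_T\bigl(\|w_0\|+\|u_f\|_{L^2}+\|u_p\|_{L^2}+\|F\|_{L^2}\bigr).
\end{equation}
Suppose that $F=0$. If $u_f=u_p=0$, then $\|w(t)\|$ is nonincreasing. If $w_0=0$, then $w=0$ for $\beta_ft<y<L-\beta_pt$. If $w_0=0$ and $u_p=0$, then $w=0$ for $y>\beta_ft$.
\end{proposition}

\begin{proof}
Project the equation on the span of $(e^f_m,0)$ and $(0,e^p_m)$, $m\le N$, which is invariant under $B$. This gives a finite hyperbolic system, whose solution satisfies
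\begin{equation}\label{id}
\partial_t|w|_H^2+\partial_y(Bw,\bar w)+2(Aw,\bar w)=2\Re(F,\bar w).
\end{equation}
Hence \eqref{energy} holds uniformly in $N$, and a weak limit solves the problem.

For any solution in $L^2(V)$, the derivatives $(\partial_t+\beta_f\partial_y)f$ and $(\partial_t-\beta_p\partial_y)p$ are square integrable with values in $H^1(0,1)'$. Along almost every one of its characteristics, each component is therefore continuous in $L^2(0,1)$, and the product rule holds \cite{LM}. This gives a meaning to \eqref{data} and justifies integrating \eqref{id} over polygons. Uniqueness and the last three assertions follow. With $L^2$ data, the maximum of the norm along a characteristic is square integrable over the family of characteristics. Dominated convergence then gives the two continuity properties.
\end{proof}

We call \emph{trajectory} a solution given by this proposition with $F=0$. The restriction of a trajectory to a smaller rectangle is a trajectory of the corresponding shorter module.

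\section{Backward uniqueness for arbitrary inlet temperatures}\label{sec:bu}

The main result of the paper is the following.

\begin{thm}\label{thm:lower}
There is $C_*>0$, depending only on $L$ and the coefficients, with the following property. For every $w_0\in\X\setminus\{0\}$ there is $C_0>0$ such that, for all $T>0$, all $M\ge2$ and all $L^2$ inlet temperatures $u_f,u_p$,
\[
\max_{[0,T]}\|w(t)\|\le M\quad\Longrightarrow\quad\|w(T)\|\ge M^{-C_0e^{C_*T}} .
\]
In particular, no nonzero state can be driven to zero.
\end{thm}

\subsection{The dispersion curve}

Put $a_1=\alpha_f\beta_p/(\beta_f+\beta_p)$, $a_2=\alpha_p\beta_f/(\beta_f+\beta_p)$ and $a=a_1+a_2$. For $z=(z_1,z_2)\in\mathbb C^2$, set $|z|=\max(|z_1|,|z_2|)$ and
\[
s=a_1z_1+a_2z_2,\qquad\kappa=\frac{\alpha_fz_1-\alpha_pz_2}{\beta_f+\beta_p},\qquad\sigma=-\Re s,\qquad\nu=\Re\kappa .
\]
Thus $s+\beta_f\kappa=\alpha_fz_1$ and $s-\beta_p\kappa=\alpha_pz_2$. Let $P(\zeta)=\cosh\sqrt\zeta$, $Q(\zeta)=\sqrt\zeta\sinh\sqrt\zeta$ and $q(\zeta)=|\Re\sqrt\zeta|$, and write $P_i=P(z_i)$, $Q_i=Q(z_i)$. The profile
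\[
\Phi_z(x)=\bigl(\cosh(x\sqrt{z_1}),\ \mu\cosh(x\sqrt{z_2})\bigr)
\]
satisfies the boundary conditions in \eqref{sys} if and only if
\begin{equation}\label{mu}
\mu\,(P_2,\ Q_2)=\bigl(P_1+Q_1/\gamma_f,\ -\gamma_pQ_1/\gamma_f\bigr).
\end{equation}
In that case $(A+s+\kappa B)\Phi_z=0$. The two vectors in \eqref{mu} are parallel exactly on the curve
\[
\Sigma=\bigl\{z\in\mathbb C^2:\ (Q_1+\gamma_fP_1)(Q_2+\gamma_pP_2)=\gamma_f\gamma_pP_1P_2\bigr\}.
\]
We put $\Sigma_r=\{z\in\Sigma:|z|\le r,\ \sigma\ge0\}$.

A function on $\Sigma$ is called holomorphic, harmonic or superharmonic if its lift to the normalization of $\Sigma$ is so; superharmonic functions may be identically $+\infty$ on a component. The normalization is a Riemann surface without compact components, mapped properly onto $\Sigma$ \cite{Ch}. Hence the minimum principle holds on every bounded, relatively open subset of $\Sigma$.

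The next three lemmas are proved in Appendix \ref{app}. Their constants depend only on the coefficients.

\begin{lemma}\label{lem:curve}
\textup{(a)} Equation \eqref{mu} defines a holomorphic function $\mu$ on $\Sigma$, without zeros, and
\begin{equation}\label{logmu}
\bigl|\log|\mu(z)|-q(z_1)+q(z_2)\bigr|\le C\log(2+|z|).
\end{equation}
In particular $|\Phi_z|_H\le Ce^{C\sqrt{|z|}}$.

\textup{(b)} There is $R_0$ such that every $z\in\Sigma$ has at least one coordinate in
$\K=\bigcup_{m\ge0}\{\zeta:|\zeta+m^2\pi^2|\le R_0\}$.
\end{lemma}

By (b), $\Sigma$ stays close to two families of complex lines, one for each channel. By (a), $q(z_1)-q(z_2)$ is almost harmonic on $\Sigma$, which it is not on any of these lines. This is the source of the following Hopf lemma, in which either sign is allowed.

\begin{lemma}\label{lem:hopf}
There are $K\ge2$, $c_0\in(0,1/2]$ and $r_0\ge1$ with the following property. Let $r\ge r_0$, and let $v$ be superharmonic on $\Sigma$ and nonnegative on $\Sigma_{Kr}$. Suppose that, for one choice of the sign, $v\ge1$ on $\Sigma_{Kr}\cap\{\sigma\ge r,\ \pm\nu\ge r\}$. Then $v\ge c_0\sigma/r$ on $\Sigma_r$.
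\end{lemma}

\begin{lemma}\label{lem:frame}
Let $S=\{s\in\mathbb C:0\le-\Re s\le|\Im s|\}$. There is $s_0$ such that the following holds for $s\in S$ with $|s|\ge s_0$. There are points $z^{j,m}\in\Sigma$, for $j\in\{f,p\}$ and $m\ge0$, with
\[
s(z^{j,m})=s,\qquad|z^{j,m}|\le C(|s|+m^2),\qquad|\nu(z^{j,m})|\ge cm^2-C|s| .
\]
There are also numbers $c_{j,m}$ with $|c_{j,m}|\le1$ such that the vectors $\Psi_{j,m}=c_{j,m}\Phi_{z^{j,m}}$ satisfy
\[
|\Psi_{j,m}|_H\le C,\qquad|\psi|_H^2\le C\sum_{j,m}|(\psi,\Psi_{j,m})|^2\quad\text{for all }\psi\in H .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:lower}}

We may assume that $T\ge1$. Indeed, a shorter trajectory can be continued up to time $1$ with zero inlet data, and its norm does not increase.

Choose $d>0$ such that $w_0$ is not zero on $d<y<L-d$. Let $\varphi\in\X$ be this restriction, normalized and extended by zero, and put $g(t)=\int_0^L(w(t,y),\overline{\varphi(y)})\,dy$. By Proposition \ref{prop:wp}, $g$ is continuous and does not depend on the inlet data for $t\le d/\max(\beta_f,\beta_p)$. Since $g(0)>0$, there are $\delta\in(0,1/8]$ and $m_0>0$, independent of the inlet data, such that
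\begin{equation}\label{g0}
\Re g\ge m_0\quad\text{on }[0,8\delta].
\end{equation}
From now on, constants may depend on $d,\delta,m_0$, but not on $T$, $M$, the inlet data or the number $R$ below. Put $k_0=(\log K)/(c_0L)$ and $Z=T^4e^{k_0T}$. We claim that, for $R\ge1$,
\begin{equation}\label{claim}
e^{aTR}\|w(T)\|\le M\quad\Longrightarrow\quad R\le CZ^2\log M .
\end{equation}
Taking $R$ equal to twice this bound gives $\|w(T)\|\ge M^{-CTZ^2}$, and hence the theorem with $C_*=3k_0$. To prove \eqref{claim}, we assume its hypothesis. We may also assume that $R/Z$ exceeds any fixed constant.

\medskip\noindent\emph{Step 1: an equation in $y$.}
Let $\hat w(s,y)=\int_0^Te^{-st}w(t,y)\,dt$ and $G(z,y)=(B\hat w(s,y),\Phi_z)$. For each $y$, the function $G$ is holomorphic on $\Sigma$. Pairing the transformed equation with $\Phi_z$ gives
\[
\partial_yG-\kappa G=h,\qquad h(z,y)=\bigl(w_0(y)-e^{-sT}w(T,y),\ \Phi_z\bigr).
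\]
Let $0\le\sigma\le aR$, as is the case on $\Sigma_R$. Then $\|G\|_{L^2(0,L)}\le CTMe^{T\sigma}|\Phi_z|_H$. Using the equation to bound $\partial_yG$, we get
\begin{equation}\label{apriori}
\|h\|_{L^2(0,L)}\le2M|\Phi_z|_H,\qquad\max_y|G|\le C(1+|\kappa|)TMe^{T\sigma}|\Phi_z|_H .
\end{equation}
Put $y_*=L$ if $\nu\ge0$, and $y_*=0$ otherwise. Integrating the equation from $y_*$ yields
\begin{equation}\label{ode}
|G(z,y)|\le e^{-|\nu||y-y_*|}|G(z,y_*)|+\min(L,1/|\nu|)^{1/2}\|h\|_{L^2(0,L)} .
\end{equation}
Choose $E=\log M+C(T+\sqrt R)$ so that $\sqrt L\,\|h\|_{L^2}\le e^E$ and $\max_y|G|\le e^{E+T\sigma}$ on $\Sigma_R$.

\medskip\noindent\emph{Step 2: lowering the exponential type.}
Define $\tau_0=T$ and $\tau_{n+1}=\tau_n-c_0\min(L,\tau_n)>0$. We show that, as long as $R/K^n\ge r_0$,
\begin{equation}\label{iter}
\max_y|G(z,y)|\le3^ne^{E+\tau_n\sigma}\quad\text{on }\Sigma_{R/K^n}.
\end{equation}
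Assume this for $n$, and put $r=R/K^{n+1}$ and $l=\min(L,\tau_n)$. On $\Sigma_{Kr}\cap\{\sigma\ge r,\ \nu\ge r\}$, inequality \eqref{ode} gives
\[
|G(z,0)|\le3^ne^{E+\tau_n\sigma-Lr}+e^E\le2\cdot3^ne^{E+\tau_n\sigma-lr}.
\]
So Lemma \ref{lem:hopf} applies to
\[
v=\frac{\log(2\cdot3^n)+E+\tau_n\sigma-\log|G(z,0)|}{lr},
\]
and it gives $|G(z,0)|\le2\cdot3^ne^{E+\tau_{n+1}\sigma}$ on $\Sigma_r$. The other sign in the lemma gives the same bound for $G(z,L)$. Now \eqref{ode} proves \eqref{iter} for $n+1$.

Let $n$ be the first index with $\tau_n\le\delta$. Then $n\le T/(c_0L)+C$, so that
\begin{equation}\label{r}
r:=R/K^n\ge ce^{-k_0T}R .
\end{equation}
As $R/Z$ is large, $r\ge r_0$, and \eqref{iter} holds for this $n$.

\medskip\noindent\emph{Step 3: return to the state.}
Let $r_1=c_1r/T$, and take $s\in S$ with $s_0\le|s|\le r_1$ and $y\in[d,L-d]$. We apply Lemma \ref{lem:frame} to $\psi=B\hat w(s,y)$. Choose $c_2$ small, and then $c_1$ much smaller. If $m^2\le c_2r$, then $z^{j,m}\in\Sigma_r$, and \eqref{iter} gives $|(\psi,\Psi_{j,m})|\le3^ne^{E+\delta\sigma}$. If $m^2>c_2r$, then at $z^{j,m}$ we have $|\nu|\ge cm^2$, $|\kappa|\le Cm^2$ and $T\sigma\le c_1r\le d|\nu|/2$. In this case \eqref{apriori} and \eqref{ode} give
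\[
|(\psi,\Psi_{j,m})|\le Cm^2TMe^{-d|\nu|/2}+CM|\nu|^{-1/2}\le CTM/m .
\]
Summing the squares, we obtain $|\hat w(s,y)|_H\le C(r^{1/4}3^ne^{E+\delta\sigma}+TM)$.

The entire function $\hat g(s)=\int_0^Te^{-st}g(t)\,dt$ is bounded by $TMe^{T\sigma}$ for $\sigma\ge0$; we use this bound when $|s|\le s_0$. With $E'=\log M+C(T+\sqrt R)$, we thus have
\[
\log|\hat g|\le E'+T\sigma\quad\text{for }\sigma\ge0,\qquad\log|\hat g|\le E'+\delta\sigma\quad\text{on }S\cap\{|s|\le r_1\}.
\]
In the remaining sector $|\arg(-s)|\le\pi/4$, we have $3\Re(-s)^{3/2}\ge|s|^{3/2}$ and $|s|\le\sqrt2\,\sigma$. For $|s|\le r_1$ in this sector, the maximum principle gives
\[
\log|\hat g(s)|\le E'+\delta\sigma+3Tr_1^{-1/2}\Re(-s)^{3/2}.
\]
Consequently,
\begin{equation}\label{ghat}
\log|\hat g(s)|\le E'+2\delta\sigma\qquad\text{for }\sigma\ge0,\quad|s|\le r_2:=\frac{\delta^2r_1}{18T^2}.
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
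Let $\rho=r_2/(3T)$. By \eqref{r}, $cR/Z\le\rho\le R$, and so $\rho\ge1$. Consider
\[
I=\sqrt{\frac\rho{4\pi}}\int_0^Te^{-\rho(4\delta-t)^2/4}g(t)\,dt=\frac1{2\pi i}\int_{\Re s=-\delta\rho}e^{4\delta s+s^2/\rho}\,\hat g(s)\,ds .
\]
At $s=-\delta\rho+i\omega$, the exponential has modulus $e^{-3\delta^2\rho-\omega^2/\rho}$. If $|\omega|\le2T\rho$, then $|\hat g|\le e^{E'+2\delta^2\rho}$ by \eqref{ghat}. Otherwise $|\hat g|\le e^{E'+T\delta\rho}\le e^{E'+\omega^2/(2\rho)}$. Hence $|I|\le C\sqrt\rho\,e^{E'-\delta^2\rho}$.

On the other hand, the Gaussian has mass at most $e^{-4\delta^2\rho}$ outside $[0,8\delta]$, and $|g|\le M$. So \eqref{g0} gives $\Re I\ge m_0-2Me^{-4\delta^2\rho}$. Together, the two bounds imply
\[
cR/Z\le\rho\le C(\log M+T+\sqrt R).
\]
Since $T\le Z$ and $M\ge2$, this proves \eqref{claim}.\qed

\subsection{Unique continuation and small axial diffusion}

\begin{thm}\label{thm:cone}
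\textup{(a)} For every $T>0$, the map $(w_0,u_f,u_p)\mapsto w(T)$ is injective on $\X\times L^2((0,T)\times(0,1))^2$.

\textup{(b)} Let $w$ be a solution in an open set $\mathcal O$ that contains the closed segment from $(t_0,y_0)$ to $(t_1,y_1)$, where $t_0<t_1$ and
\[
-\beta_p<b:=\frac{y_1-y_0}{t_1-t_0}<\beta_f .
\]
If $w$ vanishes near $(t_1,y_1)$, then it vanishes near $(t_0,y_0)$.
\end{thm}

\begin{proof}
(a) Suppose that $w(T)=0$. Theorem \ref{thm:lower}, applied on $[t,T]$, gives $w(t)=0$ for every $t<T$. So all the data vanish.

(b) The function $w(t,y+bt)$ solves \eqref{sys} with the positive velocities $\beta_f-b$ and $\beta_p+b$. In these coordinates the segment is parallel to the time axis. Enclose it in the interior of a thin closed rectangle, contained in the domain, near whose final side the function vanishes. The mollifications in $(t,y)$ are trajectories on this rectangle with final state zero. They vanish by (a), and so does their limit.
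\end{proof}

\begin{proposition}\label{prop:visc}
Let $w_0\ne0$ and $T>0$. There are $c,\vartheta>0$ such that the following holds for $0<\varepsilon\le1$. Let $w^\varepsilon\in C([0,T];\X)\cap L^2_{\rm loc}([0,T]\times(0,L);V)$ solve \eqref{visc}, with any conditions at $y=0$ and $y=L$. If $w^\varepsilon(0)=w_0$ and $w^\varepsilon(T)=0$, then $\max_{[0,T]}\|w^\varepsilon(t)\|\ge c\,\varepsilon^{-\vartheta}$.
\end{proposition}

\begin{proof}
Let $M\ge\|w_0\|$ be this maximum. Fix a mollifier in $y$, supported in $(-d,d)$, such that the mollification of $w_0$ is not zero on $(d,L-d)$. On this interval, the mollification of $w^\varepsilon$ solves \eqref{abs} with $\|F\|_{L^2}\le C\varepsilon M$. Subtract the solution with source $F$ and zero data. We obtain a trajectory with a fixed nonzero initial state, bounded by $CM\ge2$, whose final state has norm at most $C\varepsilon M$. Theorem \ref{thm:lower} gives $C\varepsilon M\ge(CM)^{-C'}$, with $C,C'$ independent of $\varepsilon$.
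\end{proof}

\section{Output tracking from the feed inlet}\label{sec:track}

In this section only the feed inlet is controlled.

\subsection{Control design and closed-loop system}

\begin{lemma}\label{lem:step}
Let $T_1>T^*$. There is $\vartheta\in(0,1)$ such that, for all large $N$, there is a linear map $\mathcal F_N:\X\to L^2((0,T_1)\times(0,1))$ for which the trajectory with $u_f=\mathcal F_Nw_0$ and $u_p=0$ satisfies
\[
\|u_f\|_{L^2}+\max_{[0,T_1]}\|w(t)\|\le N\|w_0\|,\qquad\|w(T_1)\|\le N^{-\vartheta}\|w_0\| .
\]
\end{lemma}

\begin{proof}
Write $T_1=T^*+3\eta$. Let $w^0$ be the trajectory from $w_0$ with zero inlet data. Let $\chi(t)$ be a smooth function, equal to $1$ for $t\le L/\beta_f$ and to $0$ for $t\ge L/\beta_f+\eta$. We look for $w=\chi w^0+w^1$, where $w^1$ solves \eqref{abs} with $F=-\chi'w^0$ and vanishes outside
\[
\mathcal S=\{(t,y):0<y<L,\ t>y/\beta_f\}.
\]
Note that $F$ vanishes outside $\mathcal S$. In the bases $(e^j_m)$, the equations for the components of $w^1$ are
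\begin{equation}\label{modes}
\begin{aligned}
\alpha_f^{-1}(\partial_t+\beta_f\partial_y)f_m+\lambda^f_mf_m&=\gamma_fe^f_m(1)\,p_\Gamma+F^f_m/\alpha_f,&\qquad p_\Gamma&=\textstyle\sum_me^p_m(1)p_m,\\
\alpha_p^{-1}(\partial_t-\beta_p\partial_y)p_m+\lambda^p_mp_m&=\gamma_pe^p_m(1)\,f_\Gamma+F^p_m/\alpha_p,&f_\Gamma&=\textstyle\sum_me^f_m(1)f_m .
\end{aligned}
\end{equation}
Let $\tau=(n+3/4)^2\pi^2$, where $n$ is a large integer. We impose $p_m=0$ where the permeate characteristics enter $\mathcal S$. We impose $f_m=0$ at $y=0$ if $\lambda^f_m>\tau$, and $f_m=0$ at $y=L$ if $\lambda^f_m<\tau$. The control is
\[
u_f=\sum_{\lambda^f_m<\tau}f_m(t,0)\,e^f_m(x).
\]

Put $\xi=a_1(t+y/\beta_p)$, so that $\alpha_f^{-1}(\partial_t+\beta_f\partial_y)\xi=1$ and $(\partial_t-\beta_p\partial_y)\xi=0$. We work in $Y=L^2(\mathcal S,e^{2\tau\xi}dt\,dy)$. By Young's inequality along the characteristics, the maps from the right-hand sides of \eqref{modes} to $f_m$ and $p_m$ have norms at most $|\lambda^f_m-\tau|^{-1}$ and $(\lambda^p_m)^{-1}$ on $Y$. By the Cauchy--Schwarz inequality, the map to the weighted trace of $f_m$ at $y=0$ has norm at most $C|\lambda^f_m-\tau|^{-1/2}$. Since $|\lambda^f_m-\tau|\ge c(1+|m-n|)(1+m+n)$,
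\[
\sum_m\frac1{|\lambda^f_m-\tau|}\le\frac{C\log n}n,\qquad
\sum_m\frac{1+\lambda^f_m}{|\lambda^f_m-\tau|^2}+\sum_m\frac{1+\lambda^p_m}{(\lambda^p_m)^2}\le C .
\]
Thus the affine map $p_\Gamma\mapsto f_\Gamma\mapsto p_\Gamma$ defined by \eqref{modes} has Lipschitz constant at most $1/2$ on $Y$ for large $n$. Its fixed point gives a $V$-valued solution $w^1$, linear in $w_0$. The extension of $w^1$ by zero still solves \eqref{abs}, because the line $t=y/\beta_f$ is a feed characteristic on which the $p_m$ vanish.

Let $\omega=a_1\tau$. We have $\tau\xi\ge\omega t$ on $\mathcal S$, and $\tau\xi\le\omega(T^*+\eta)$ on the support of $F$. The estimates above give, with $C$ independent of $n$,
\[
\|e^{\omega t}w^1\|_{L^2(V)}+\|e^{\omega t}u_f\|_{L^2}\le Ce^{\omega(T^*+\eta)}\|w_0\| .
\]
By \eqref{energy}, $\|u_f\|_{L^2}+\max_{[0,T_1]}\|w\|\le Ce^{\omega T_1}\|w_0\|$. On $(T_1-\eta,T_1)$ we have $w=w^1$, and the $L^2$ norms of $w$ and $u_f$ there are at most $Ce^{-\omega\eta}\|w_0\|$. Applying \eqref{energy} from a suitable time in this interval gives $\|w(T_1)\|\le Ce^{-\omega\eta}\|w_0\|$. For large $N$, choose $n$ with $N^{1/4}\le e^{\omega T_1}\le N^{1/2}$. The lemma follows with $\vartheta=\eta/(8T_1)$.
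\end{proof}

Let $w^r$ be a reference trajectory on $[0,\infty)$, for instance a steady state, with inlet data $u^r_f$ and $u_p$. The plant has the same permeate inlet $u_p$, and the error is $\tilde w=w-w^r$. Given $M$, put
\[
\epsilon_n=M^{-(\vartheta/2)(1+\vartheta/2)^{n-1}},\qquad N_0=\sqrt M,\qquad N_n=\epsilon_n^{-1/2}\quad(n\ge1).
\]
We use the sampled state feedback
\begin{equation}\label{fb}
u_f(t)=u^r_f(t)+\bigl(\mathcal F_{N_n}\tilde w(nT_1)\bigr)(t-nT_1),\qquad nT_1<t<(n+1)T_1 .
\end{equation}

\begin{thm}\label{thm:upper}
Let $T_1>T^*$. There is $c_*>0$ such that, for all large $M$, the closed-loop system satisfies
\[
\|u_f-u^r_f\|_{L^2}+\sup_{t\ge0}\|\tilde w(t)\|\le M\|\tilde w(0)\|,\qquad\|\tilde w(t)\|\le M^{-c_*e^{c_*t}}\|\tilde w(0)\|\quad(t\ge T_1).
\]
Consequently, for $\|w_0\|=1$, $T\ge T_1$ and large $M$,
\[
M^{-C_0e^{C_*T}}\le\inf\Bigl\{\|w(T)\|:\ w(0)=w_0,\ \max_{[0,T]}\|w(t)\|\le M\Bigr\}\le M^{-c_*e^{c_*T}},
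\]
whether the infimum is taken over all trajectories or only over those with $u_p=0$.
\end{thm}

\begin{proof}
Since $\epsilon_1=N_0^{-\vartheta}$ and $\epsilon_{n+1}=N_n^{-\vartheta}\epsilon_n$, Lemma \ref{lem:step} gives $\|\tilde w(nT_1)\|\le\epsilon_n\|\tilde w(0)\|$ for $n\ge1$. On $J_n=[nT_1,(n+1)T_1]$, it follows that
\begin{equation}\label{Jn}
\|u_f-u^r_f\|_{L^2(J_n\times(0,1))}+\max_{J_n}\|\tilde w\|\le\epsilon_n^{1/2}\|\tilde w(0)\| .
\end{equation}
On $J_0$ the same holds with the factor $\sqrt M$. For large $M$ we have $\sqrt M+\sum_n\epsilon_n^{1/2}\le M$. For small $c_*$ we have $\epsilon_n^{1/2}\le M^{-c_*e^{c_*t}}$ for all $t\in J_n$, $n\ge1$. The last assertion follows from the case $w^r=0$ and Theorem \ref{thm:lower}.
\end{proof}

\subsection{Tracking the membrane temperature difference}

Let $\theta^r$ be the membrane temperature difference of $w^r$. We measure the tracking error by
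\[
\mathcal E(t)=\|\theta-\theta^r\|_{L^2((t,t+T^*)\times(0,L))}.
\]
In part (b) below, the size of the control is not restricted.

\begin{thm}\label{thm:membrane}
Let $w$ and $w^r$ be trajectories on $[0,\infty)$ with the same permeate inlet.

\textup{(a)} Under the feedback \eqref{fb} with $M$ large, $\mathcal E(t)\le C\exp(-e^{c_*t})\|\tilde w(0)\|$ for $t\ge T_1$.

\textup{(b)} Let $C_*'$ be the constant of Theorem \ref{thm:lower} for the length $L/2$. For any feed control such that $w\not\equiv w^r$ and $\mathcal E$ is bounded, there is $C$ such that $\mathcal E(t)\ge\exp(-Ce^{C_*'t})$ for all large $t$. In particular, $\theta$ coincides with $\theta^r$ from some time on only if $w\equiv w^r$.
\end{thm}

\begin{proof}
Part (a) follows from \eqref{energy} and \eqref{Jn}, once $c_*\log M\ge1$.

For (b), linearity allows us to take $w^r=0$ and $u_p=0$. Let $t\ge T^*$. Along each characteristic issued from $y=L$, the function $p$ solves a heat equation in $x$ for a time at most $L/\beta_p$, with zero initial value and boundary derivatives $0$ and $\gamma_p\theta$. The energy estimate for this equation gives
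\[
\|p(t)\|_{L^2}+\|p|_{x=1}\|_{L^2((t-L/\beta_f,t)\times(0,L))}\le C\mathcal E(t-T^*).
\]
On the same rectangle, $f|_{x=1}=\theta+p|_{x=1}$ and $\partial_xf|_{x=1}=-\gamma_f\theta$ obey the same bound.

A solution of $\partial_t\psi=\alpha_f\partial_{xx}\psi$ on $(0,\ell)\times(0,1)$ with $\partial_x\psi(\cdot,0)=0$ satisfies
\[
\|\psi(\ell)\|_{L^2(0,1)}\le C_\ell\bigl(\|\psi(\cdot,1)\|_{L^2(0,\ell)}+\|\partial_x\psi(\cdot,1)\|_{L^2(0,\ell)}\bigr).
\]
For zero flux at $x=1$, this is the boundary observability inequality of \cite{FR}. The general case follows by subtracting the solution with the same flux and zero initial value. Apply it with $\ell=L/(2\beta_f)$ on the feed characteristics that end at $(t,y)$, $y>L/2$. We obtain
\begin{equation}\label{half}
\|w(t)\|_{L^2(L/2,L;H)}\le C\mathcal E(t-T^*).
\end{equation}
So the restriction of $w$ to $L/2<y<L$ is a bounded trajectory. It is nonzero at some time $t_0$; otherwise Theorem \ref{thm:cone}(b), with $b=\beta_f/2$, would give $w\equiv0$. Theorem \ref{thm:lower}, applied to this restriction from time $t_0$, and \eqref{half} complete the proof.
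\end{proof}

\subsection{Tracking both outlet temperatures}

\begin{thm}\label{thm:outlet}
Fix $w_0$ and $u_p$. Let $T\ge L/\beta_f$ and $0<t_1\le T$. As $u_f$ ranges over the $L^2$ controls that vanish for $t>t_1$, the triples $\bigl(w(T),\,f|_{y=L},\,p|_{y=0}\bigr)$ are dense in
\[
\X\times L^2\bigl((L/\beta_f,T)\times(0,1)\bigr)\times L^2\bigl((t_1,T)\times(0,1)\bigr).
\]
The system is approximately controllable from the feed inlet in time $T$ if and only if $T\ge L/\beta_f$.
\end{thm}

\begin{proof}
We may take $w_0=0$ and $u_p=0$. Let $(\psi_T,g_f,g_p)$ belong to the product space, and extend $g_f,g_p$ by zero to $(0,T)$. Let $\psi=(\psi_f,\psi_p)$ solve
\[
-\partial_t\psi-B\partial_y\psi+A\psi=0,\qquad\psi(T)=\psi_T,\quad\psi_f|_{y=L}=g_f,\quad\psi_p|_{y=0}=g_p .
\]
This problem is well posed, since it says that $\psi(T-t,L-y)$ is a trajectory. Integrating $\partial_t(w,\psi)+\partial_y(Bw,\psi)=0$ gives
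\[
\int_0^L(w(T),\psi_T)\,dy+\frac{\beta_f}{\alpha_f\gamma_f}\iint f|_{y=L}\,g_f+\frac{\beta_p}{\alpha_p\gamma_p}\iint p|_{y=0}\,g_p=\frac{\beta_f}{\alpha_f\gamma_f}\iint u_f\,\psi_f|_{y=0}.
\]
Suppose that the left-hand side vanishes for all admissible $u_f$. Then both components of $\psi$ vanish at $y=0$ for $0<t<t_1$. So $\psi$, extended by zero to $(0,t_1)\times(-1,0]$, still solves the adjoint equation.

Every point with $t<T$ and $0<y<\min(L,\beta_ft)$ can be joined to the interior of this added rectangle, within the extended domain, by a segment of slope in $(0,\beta_f)$. Theorem \ref{thm:cone}(b), applied to $\psi(-t,-y)$, shows that $\psi=0$ for $y<\beta_ft$. Taking traces gives $\psi_T=0$ and $g_f=g_p=0$. Density follows from the Hahn--Banach theorem.

If $T<L/\beta_f$, then $w(T)=0$ for $y>\beta_fT$ by Proposition \ref{prop:wp}, whatever the control.
\end{proof}

\section{Conclusion and comments}\label{sec:concl}

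For the counter-current DCMD model without axial diffusion, the present state determines all past inputs. No inlet control design, whether based on backstepping, flatness or any other method, can therefore settle the module in finite time. Doubly exponential convergence is the best possible order, for the state and for the membrane temperature difference, and a one-side feedback achieves it.

Several questions remain open. We have not determined the best constant in the inner exponential, and we do not claim that the power of $\varepsilon$ in Proposition \ref{prop:visc} is optimal. The feedback \eqref{fb} uses the full state, an exact model and an inlet profile that varies across the channel. Output feedback and disturbance rejection are not treated here. Finally, the proof uses velocities that are constant across each channel, and it would be interesting to know whether Theorem \ref{thm:lower} holds for Poiseuille flows.

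\appendix
\section{The dispersion curve of the membrane distillation system}\label{app}

\subsection{Proof of Lemma \ref{lem:curve}}

(a) The entire functions $P$ and $Q$ have no common zero, so neither vector in \eqref{mu} vanishes. Hence $\mu$ is well defined and nonzero on $\Sigma$, and it is locally a quotient of holomorphic functions with nonzero denominator. Moreover, $|\mu|(|P_2|+|Q_2|)$ is comparable to $|P_1|+|Q_1|$. Estimate \eqref{logmu} now follows from
\[
ce^{q(\zeta)}\le|P(\zeta)|+|Q(\zeta)|\le(1+|\zeta|^{1/2})e^{q(\zeta)} .
\]
The lower bound comes from $\cosh+\sinh=\exp$ when $|\zeta|\ge1$, and from compactness otherwise.

(b) We have $P(\zeta)/Q(\zeta)=\sum_{m\in\mathbb Z}(\zeta+m^2\pi^2)^{-1}$. Let $\zeta\notin\K$, and let $n\ge0$ minimize $|\zeta+n^2\pi^2|$. For $m\ge0$,
\[
|\zeta+m^2\pi^2|\ge\max\bigl(R_0,\ \pi^2|m^2-n^2|/2\bigr)\ge\max\bigl(R_0,(m-n)^2\bigr).
\]
Thus $|P/Q|\le CR_0^{-1/2}$ outside $\K$. If neither coordinate of $z$ is in $\K$, the equation of $\Sigma$ reads $1+\gamma_fP_1/Q_1+\gamma_pP_2/Q_2=0$. This is impossible when $R_0$ is large.\qed

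\subsection{Proof of Lemma \ref{lem:hopf}}

We treat the sign $+$. For the other sign, exchange the two coordinates and replace $\mu$ by $1/\mu$. The discs that form $\K$ are disjoint for large $m$. So the components of $\K$ are compact, relatively open in $\K$, and of bounded diameter.

For $0<\epsilon<1<\Lambda$ and $i=1,2$, put
\[
\mathcal P_i(\epsilon,\Lambda)=\{z\in\Sigma:\ |z|\le\Lambda r,\ \sigma\ge\epsilon r,\ |\Im z_i|\ge\epsilon r\}.
\]
Each step below holds when $K$ and $r$ are large enough in terms of its parameters, and its constants do not depend on $r$ or $v$. Only finitely many values of the parameters are used. We fix $K$ and $r_0$ at the end.

\medskip\noindent\emph{Step 1: moving one coordinate.}
Let $z^0\in\mathcal P_2(\epsilon,\Lambda)$ and $\ell\ge1$. We show that
\begin{equation}\label{slide}
v(z^0)\ge c(\epsilon,\ell)\,\inf\bigl\{v(z):\ z\in\Sigma_{Kr},\ |z-z^0+(0,\ell r)|\le r\bigr\}.
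\end{equation}
Let $\epsilon'=\epsilon/(2+2a_2)$ and $\mathcal D=z_2^0+r\{\zeta:-\ell<\Re\zeta<\epsilon',\ |\Im\zeta|<\epsilon'\}$. For large $r$, the closure of $\mathcal D$ does not meet $\K$. By Lemma \ref{lem:curve}(b), every point of $\Sigma$ with $z_2\in\overline{\mathcal D}$ has $z_1\in\K$. Let $\K_0$ be the component of $\K$ that contains $z_1^0$. Then $W=\Sigma\cap(\K_0\times\mathcal D)$ is relatively open in $\Sigma$, and its boundary lies in $\K_0\times\partial\mathcal D$. On $\overline W$ we have $\sigma\ge\epsilon r/2-C\ge0$ and $|z|\le(\Lambda+\ell+1)r$, so $v\ge0$ there.

Fix a positive harmonic function on the rescaled rectangle, with continuous boundary values in $[0,1]$ supported on the left side. As a function of $z_2$, it is harmonic on $W$. The points of $\overline W$ over the left side belong to the set in \eqref{slide}. The minimum principle gives \eqref{slide}. The same statement holds with the two coordinates exchanged.

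\medskip\noindent\emph{Step 2: $v\ge c(\epsilon,\Lambda)$ on $\mathcal P_2(\epsilon,\Lambda)$.}
Subtracting $\ell r$ from $z_2$ increases both $\sigma$ and $\nu$ by fixed positive multiples of $\ell r$. If $\ell$ is large in terms of $\Lambda$, the set in \eqref{slide} therefore lies in $\{\sigma\ge r,\ \nu\ge r\}$, where $v\ge1$.

\medskip\noindent\emph{Step 3: $v\ge c(\epsilon,\Lambda)$ on $\mathcal P_1(\epsilon,\Lambda)$.}
This is where the coupling is used. By Step 1, it is enough to choose $\ell$ and, with $\rho=\ell r$, to bound $v$ from below on
\[
W_0=\{z\in\Sigma:\ |z_1+\rho|\le(\Lambda+1)r,\ |z_2|\le(\Lambda+1)r\}.
\]
Let $U$ be the harmonic function in the disc $|\zeta+1|<1/2$ with boundary values $q$. Then $0\le U\le1$, and $h_0:=U(-1)>0=q(-1)$. Choose $\eta\in(0,1/2)$ with $\sqrt{2\eta}+2\eta^2\le h_0/8$ and $a_2\eta\le a_1/4$. Let
\[
W=\{z\in\Sigma:\ |z_1+\rho|<\rho/2,\ |\Re z_2|<\eta\rho,\ |\Im z_2|<\eta^2\rho\}.
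\]
On $\overline W$ we have $\sigma\ge a_1\rho/4$ and $|z|\le2\rho$, so $v\ge0$ there. Since $\mu$ has no zeros, the function
\[
b(z)=U(z_1/\rho)-\frac{\log|\mu(z)|}{\sqrt\rho}-\frac{2\Re(z_2^2)}{(\eta\rho)^2}-\frac{h_0}2
\]
is harmonic on $W$ and continuous on $\overline W$. On $\overline W$ we also have $q(z_2)\le\sqrt{2\eta\rho}$. By \eqref{logmu}, for large $r$,
\begin{equation}\label{barrier}
|b-b_0|\le\frac{h_0}4\quad\text{on }\overline W,\qquad\text{where}\quad b_0=(U-q)(z_1/\rho)-2\Bigl(\frac{\Re z_2}{\eta\rho}\Bigr)^2-\frac{h_0}2 .
\end{equation}
Hence $b\le1$ on $\overline W$, and $b<0$ where $|z_1+\rho|=\rho/2$ or $|\Re z_2|=\eta\rho$.

Fix $\ell$ so large that $W_0\subset W$ and $b_0\ge3h_0/8$ on $W_0$. This is possible because $|z_1/\rho+1|$ and $|z_2/\rho|$ are at most $(\Lambda+1)/\ell$ on $W_0$. On the remaining part of $\partial W$ we have $|\Im z_2|=\eta^2\ell r$. These points lie in $\mathcal P_2(\epsilon_2,2\ell)$ for a fixed $\epsilon_2>0$, so Step 2 gives $v\ge c'>0$ there. The minimum principle yields $v\ge c'b$ on $W$. By \eqref{barrier}, $v\ge c'h_0/8$ on $W_0$.

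\medskip\noindent\emph{Step 4: conclusion.}
Let $K_1=1+3a/\min(a_1,a_2)$. For large $r$, there is $\tau\in[K_1r,2K_1r]$ such that the line $\Re\zeta=-\tau$ does not meet $\K$. Let
\[
W=\{z\in\Sigma:\ |s|<2ar,\ \sigma>0,\ \Re z_1>-\tau,\ \Re z_2>-\tau\}.
\]
If $|s|\le2ar$ and $\Re z_1=-\tau$, then $a_2\Re z_2\ge a_1\tau-2ar\ge ar$. Neither coordinate is then in $\K$, so $z\notin\Sigma$. The same holds if $\Re z_2=-\tau$. Thus $s$ maps $\partial W$ into the boundary of the half-disc $\{|s|<2ar,\ \Re s<0\}$. On $\overline W$, one coordinate lies in $\K\cap\{\Re\zeta\ge-\tau\}$, and the other is determined by it and by $s$. So $|z|\le\Lambda r$ on $\overline W$, with $\Lambda$ depending only on $a_1$ and $a_2$.

On the arc $|s|=2ar$, $2\pi/3\le\arg s\le5\pi/6$, we have $\sigma\ge ar$ and $\Im s\ge ar$. Hence $\Im z_1\ge r$ or $\Im z_2\ge r$. By Steps 2 and 3, $v\ge c$ at the points of $\partial W$ over this arc, and $v\ge0$ on the rest of $\partial W$.

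Let $\Theta$ be a positive harmonic function on $\{|s|<2a,\ \Re s<0\}$, with continuous boundary values in $[0,1]$ supported on the corresponding arc. The minimum principle gives $v\ge c\,\Theta(s/r)$ on $W$. By the classical Hopf lemma, $\Theta(s)\ge c|\Re s|$ for $|s|\le a$. Since $\Sigma_r\cap\{\sigma>0\}\subset W$ and $|s|\le ar$ on $\Sigma_r$, the lemma follows.\qed

\subsection{Proof of Lemma \ref{lem:frame}}

Put $\epsilon_m=(|s|+m^2)^{-1/2}$ and $k_m=k^f_m$. We look for $z^{f,m}$ in the form
\[
z_1=-k^2,\qquad z_2=(s+a_1k^2)/a_2,\qquad|k-k_m|\le1/(1+m).
\]
In this disc, $|k^2-k_m^2|\le C$. Since $|\arg s|\le3\pi/4$, we have $|\arg z_2|\le5\pi/6$ and $|z_2|\ge c\,\epsilon_m^{-2}$ if $s_0$ is large. It follows that $|Q_2+\gamma_pP_2|\ge c|z_2|^{1/2}e^{q(z_2)}$, and so
\begin{equation}\label{small}
\max_{0\le x\le1}\frac{|\cosh(x\sqrt{z_2})|}{|Q_2+\gamma_pP_2|}\le C\epsilon_m .
\end{equation}
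The equation of $\Sigma$ reads
\[
\varrho(k):=\gamma_f\cos k-k\sin k=\gamma_f\gamma_p\,\frac{P_2\cos k}{Q_2+\gamma_pP_2}.
\]
The right-hand side is holomorphic in the disc and is $O(\epsilon_m)$. We have $\varrho(k_m)=0$ and
\[
|\varrho'(k_m)|=(1+\gamma_f)|\sin k_m|+k_m|\cos k_m|\ge c(1+m),
\]
while $|\varrho''|\le C(1+m)$ in the disc. For large $s_0$, Rouch\'e's theorem gives a root with $|k-k_m|\le C\epsilon_m/(1+m)$. This defines $z^{f,m}$. The bounds on $|z^{f,m}|$ and $\nu$ follow from $z_1=-k_m^2+O(1)$ and $\beta_f\kappa=\alpha_fz_1-s$.

By \eqref{mu}, $\mu(Q_2+\gamma_pP_2)=\gamma_pP_1$. So \eqref{small} gives
\[
\Phi_{z^{f,m}}=(\cos(k^f_mx),0)+O(\epsilon_m),
\]
uniformly in $x$, and we take $c_{f,m}=1$. Exchanging the two channels gives points $z^{p,m}$ at which
\[
\mu^{-1}\Phi_{z^{p,m}}=(0,\cos(k^p_mx))+O(\epsilon_m).
\]
Evaluating the first component at $x=0$ shows that $|\mu^{-1}|\le C\epsilon_m\le1$, and we take $c_{p,m}=\mu^{-1}$.

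The leading terms form an orthogonal basis of $H$, with norms bounded above and below. Therefore
\[
|\psi|_H^2\le C\sum_{j,m}|(\psi,\Psi_{j,m})|^2+C|\psi|_H^2\sum_m\epsilon_m^2 .
\]
Since $\sum_m\epsilon_m^2\le C|s|^{-1/2}$, the last term is absorbed when $s_0$ is large.\qed

\end{document}
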